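# Compressing Possible Worlds for Time-Critical Influence Minimization with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-critical influence minimization (TCIM) blocks $k$ nodes to limit a cascade before a deadline $T$. When nothing is blocked, one incoming edge per node determines all activation times in a possible world. We ask how much of the world must be kept so that its outcome stays exact under every set of at most $k$ blockers. Branching over fastest paths keeps $O(T^k)$ edges per node. We prove that, for integer delays and every fixed $k$, only $T\cdot\mathrm{polylog}\,T$ edges per node are needed. On $n$ nodes with $4\le T\le n/2$, this is optimal up to the polylogarithmic factor. The same bound holds with $T$ replaced by the largest postponement to be preserved, a parameter in which the previous bound was exponential. We also consider storing only whether each node is activated on time. For one blocker, $\Theta(n\log n)$ bits are necessary and sufficient, even with node-specific deadlines. For two blockers and $4\le T\le n/2$, $\Omega(nT)$ bits are necessary.

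## 1 Introduction

Algorithms for containing a cascade usually work on sampled *possible worlds*, each recording which transmissions succeed and how long they take. Wang et al. [16] introduced TCIM, in which a node does more harm the earlier it is activated and does none from the deadline on. Their algorithm uses two summaries of a world. The *TR tree* keeps one fastest route to each node. A *GRS set* records how much each single blocker would help one node. Neither describes what several blockers achieve together, so they yield only upper and lower bounds on the objective.

This suggests a question: *how much must be added to the TR tree before it is exact for $k$ blockers?* Without time, $2^k$ incoming edges per node suffice [3]. With unrestricted delays, quadratically many edges can be necessary [6]. TCIM lies between these cases, and we determine how the cost depends on its deadline.

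**Challenges and our solution.** There are two obstacles.

- *Challenge 1:* Each blocker can cut the current fastest route in about $T$ places, producing about $T^k$ alternatives. This count is tight for weighted routes limited to $T$ *edges* [14]. An improvement must exploit the small number of available *times*.
- *Challenge 2:* Without a deadline, the dominator tree describes the effect of every single blocker. With a deadline, two blockers can each save a node although neither saves the other, so this tree structure is lost.

For Challenge 1, we show that routes which blockers can select individually must compete for time. Many such routes can be traded for fewer routes with proportionally larger time gaps, and this trade supports an induction on the budget. For Challenge 2, we reduce a query to two comparisons and store only the way certain sorted lists interleave.

**Contributions.** All results assume integer delays.

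- For fixed $k$, every world has a subgraph of in-degree $O_k(T\log^{3(2^k-1)}(T+1))$ that preserves all activation times before $T$ under any $k$ blockers (Theorem 6.1). Thus the exponent of $T$ is 1 for every fixed budget.
- For one blocker, $O(n)$ words suffice to decide in $O(\log n)$ time whether a node is activated before its deadline (Theorem 7.2).
- Lower bounds complete the following worst-case picture for $4\le T\le n/2$. Here $\tilde\Theta$ hides factors polylogarithmic in $n$. The upper-left entry follows from known arguments.

| Information retained (in bits) | $k=1$ | Fixed $k\ge2$ |
|---|---|---|
| Activation times before $T$ | $\tilde\Theta(nT)$ | $\tilde\Theta(nT)$ |
| Whether activation precedes $T$ | $\Theta(n\log n)$ | $\tilde\Theta(nT)$ |

These are asymptotic results. The dependence on $k$ is large, and we report no experiments.

**Roadmap.** Section 2 discusses earlier work. Section 3 gives definitions, lower bounds and a baseline. Section 4 states a packing theorem, Section 5 proves it, and Section 6 applies it to possible worlds. Section 7 treats a single blocker.

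## 2 Related Work

Xie et al. [18] evaluate single blockers in untimed worlds using dominator trees. Chen and Wang [9] use weighted dominator trees to average over the edges leaving the seeds. The timed objective and its bounding functions are due to Wang et al. [16].

Within one world, blocking is a fault-tolerance problem. Baswana, Choudhary and Roditty [3] preserve reachability under $k$ failures with in-degree $2^k$. For one failure in an unweighted undirected graph of depth $D$, Parter and Peleg [15] preserve distances with $O(nD)$ edges. For more failures, branching [8] and replacement path coverings [5, 14, 17] pay the $k$-th power of the number of edges on a route. Bodwin et al. [6] give subquadratic preservers for unweighted graphs, with bounds in terms of $n$. We borrow their idea of eliminating a failure by cutting routes at their last contact with a shortest path.

The closest result is by Bilò et al. [4]. In unweighted digraphs, they use $2^{O(k\lambda)}n$ edges to preserve the distances that $k$ edge failures increase by at most $\lambda$. For fixed $k$, Theorem 6.1 makes the dependence on $\lambda$ nearly linear.

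Among data structures, Baswana et al. [2] approximate single-source distances under one failure in near-linear space. Such an approximation does not decide an exact deadline. Choudhary [10] answers reachability queries under two failures in linear space, which Theorem 3.2 rules out once there is a deadline.

## 3 Preliminaries

### 3.1 Diffusion Model and Metric

A possible world $w$ is a directed graph on $n$ nodes with nonnegative integer edge delays. Seeds cannot be blocked, so we merge them into one node $s$. Paths are simple, and the length $|P|$ of a path or walk is its total delay.

For a subgraph $H$ and a blocker set $B\not\ni s$, let $t_H^B(v)$ be the distance from $s$ to $v$ in $H-B$. It is infinite if $v$ is blocked or unreachable. We omit $H$ when $H=w$, and $B$ when it is empty.

The weight function $U$ is nondecreasing, positive on positive arguments, and zero otherwise. The TCIM objective and its lower bounding function [16] are

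$$\mathbb D(B)=\mathbb E_w\sum_v\big[U(T-t(v))-U(T-t^B(v))\big],\qquad \mathbb D_L(B)=\mathbb E_w\sum_v\max_{u\in B}g(u,v),$$

where $g(u,v)=U(T-t(v))-U(T-t^{\{u\}}(v))$ is the GRS score.

### 3.2 Problem Definition

**Definition 3.1 (Exact subgraph and core).** A spanning subgraph $H$ of $w$ is *$(k,T)$-exact* if $t_H^B(v)=t^B(v)$ whenever $|B|\le k$ and $t^B(v)<T$. It is a *$(k,\lambda)$-core* if this equality holds whenever $|B|\le k$ and $t^B(v)\le t(v)+\lambda<\infty$.

A $(k,T-1)$-core is $(k,T)$-exact, and the TR tree is $(0,T)$-exact. Replacing every world by a $(k,T)$-exact subgraph preserves $\mathbb D(B)$ for all $|B|\le k$, all weight functions and all deadlines up to $T$.

**Problem statement.** Determine how many edges an exact subgraph needs, and how many bits an arbitrary encoding of the outcomes needs.

**Problem hardness.** The following construction is a variant of the gadgets in [6, 15].

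**Theorem 3.2.** *Let $4\le T\le n/2$. In the worst case, even with positive delays:*

1. *a $(1,T)$-exact subgraph needs $\Omega(nT)$ edges;*
2. *reporting activation times before $T$ under one blocker needs $\Omega(nT)$ bits;*
3. *deciding whether $t^B(v)<T$ for $|B|=2$ needs $\Omega(nT)$ bits.*

*Proof.* Put $q=\lfloor(T-1)/3\rfloor$. Take paths $s=a_0,\dots,a_q$ and $b_0,\dots,b_{q+1}$ with unit delays. For $1\le i\le q$, add an edge $(a_{i-1},b_0)$ of delay $2q-2i+1$. Each of the remaining $\Omega(n)$ nodes $v$ receives an arbitrary subset of the edges $(b_j,v)$, $1\le j\le q$, with delays $T-q-2j$.

The route using $(a_{i-1},b_0)$ and $(b_{j'},v)$ arrives at time $T+q-i-j'$. Blocking $\{a_{q+1-j},b_{j+1}\}$ forces $i\le q+1-j$ and $j'\le j$. Then $v$ is activated before $T$ exactly when $(b_j,v)$ is present. If only $b_{j+1}$ is blocked, $v$ is activated at time $T-j$ exactly when that edge is present. Either kind of query therefore recovers $\Omega(nT)$ arbitrary bits, and an exact subgraph must retain every edge $(b_j,v)$. ∎

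### 3.3 A Baseline Method

Suppose delays are positive, and fix $v$. If a fastest path reaches $v$ before $T$, keep its last edge. Then block each of its inner nodes in turn and recurse, to depth $k$. This is the branching tree of [8], and it keeps at most $T^k$ edges into $v$.

Given $B$ with $|B|\le k$ and $t^B(v)<T$, branch on members of $B$ until the current path avoids $B$. That path is fastest in $w-B$, and its last edge was kept. Induction on activation times shows that the resulting subgraph is $(k,T)$-exact.

## 4 Framework Overview

An edge into $v$ is indispensable when some blocker set makes it the unique fastest way in. We abstract this situation as follows. In Sections 4 and 5, lengths may be arbitrary nonnegative reals.

**Definition 4.1 (Separated family).** Let $H$ be a digraph with source $s$, and let $r>0$. Each member $x$ of a finite family $X$ consists of

- a path $P_x$ from $s$ to a node $v_x$;
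- a blocker set $B_x$ disjoint from $P_x$;
- a real starting time $\tau_x(s)$.

For $z\in P_x$, let $\tau_x(z)$ be $\tau_x(s)$ plus the length of $P_x$ up to $z$. The *closing time* of $x$ is $\theta_x=\tau_x(v_x)+r$. The family is *$r$-separated* if

$$\tau_x(s)+\operatorname{dist}_{H-B_x}(s,v_y)\ \ge\ \theta_y\qquad\text{for all }x\ne y. \tag{1}$$

Thus any other member reaches the endpoint of $y$ at least $r$ later than $y$ does. Subfamilies remain $r$-separated. Define

$$\operatorname{span}(X)=\max_y\theta_y-\min_y\tau_y(s),\qquad \operatorname{width}(X)=\max_y\big(\theta_y-\operatorname{dist}_H(s,v_y)\big)-\min_y\tau_y(s).$$

Both are zero for the empty family. Fix integers $k,N\ge1$, and put

$$L=1+\log_2N,\qquad \Lambda=512kL^2,\qquad K=3L\Lambda,\qquad A_h=K^{2^h-1}.$$

All families in Sections 4 and 5 have at most $N$ members.

**Theorem 4.2 (Packing).** *Let $0\le h\le k$. If $X$ is $r$-separated and $|B_x|\le h$ for all $x$, then*

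$$|X|\,r\le A_h\operatorname{width}(X).$$

The proof is by induction on $h$. We find a shortest path that meets all but one of the blocker sets, and cut every route at its last visit to that path. Each blocker set has fewer than $h$ nodes on the discarded tails, so induction lets us preserve $|X|r$ up to a polylogarithmic factor. We then count the new endpoints in their order along the path.

## 5 Proof of the Packing Theorem

### 5.1 Trading Members for Separation

**Lemma 5.1.** *Assume Theorem 4.2 for $h=j$, where $j\le k$. Let $X$ be a nonempty $r$-separated family. Choose a node $z_y$ on each $P_y$, and let $\Sigma_y$ be the set of nodes of $P_y$ strictly after $z_y$. Suppose each $B_x$ has at most $j$ nodes in $\bigcup_y\Sigma_y$.*

*Then there are $X'\subseteq X$ and $r'>0$ with*

$$|X'|\,r'\ge\frac{|X|\,r}{\Lambda A_j}$$

*such that cutting each $P_y$, $y\in X'$, at $z_y$ gives an $r'$-separated family of span at most $\operatorname{span}(X)$. Blocker sets and starting times are unchanged.*

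*Proof.* Let $I(y)=\{y\}\cup\{x\in X:B_x\cap\Sigma_y\ne\emptyset\}$. There are a power of two $c$ and a set $X_1$ of at least $|X|/L$ members such that $c\le|I(y)|<2c$ for all $y\in X_1$.

If $c=1$, take $X'=X_1$ and $r'=r$. A walk to $z_y$ avoiding $B_x$ extends along $P_y$ to $v_y$, so (1) passes to the cut paths. Closing times do not increase. From now on assume $c\ge2$, and put $m=c/(4kL)$.

*Step 1: many members have many followers.* For $y\in X_1$ and $u\in\Sigma_y$, let

$$Y(y,u)=\{y'\in X_1: u\in\Sigma_{y'},\ \tau_{y'}(u)\ge\tau_y(u)\}.$$

For fixed $u$, fewer than $m$ members $y$ satisfy $|Y(y,u)|<m$, because the set of the earliest such member contains them all.

Call $y\in X_1$ *good* if $|Y(y,u)|\ge m$ for some $u\in\Sigma_y$, and *bad* otherwise. Count the triples $(y,x,u)$ with $y$ bad and $u\in B_x\cap\Sigma_y$. Each bad $y$ occurs in at least $c-1\ge c/2$ triples. At most $k|X|$ pairs $(x,u)$ occur, each in fewer than $m$ triples. Hence at most $2k|X|m/c=|X|/(2L)$ members are bad, and at least $|X|/(2L)$ are good. For each good $y$, fix a witnessing node $u_y$ and write $Y_y=Y(y,u_y)$.

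*Step 2: sampling removes interference.* This step follows the pattern of Clarkson and Shor [12]. Put each member of $X$ into a set $Z$ independently with probability $1/(8c)$. Call $y'\in X_1$ *clean for $y$* if $I(y')\cap Z\subseteq\{y\}$. Let $X'$ consist of the good $y\in Z$ such that $y$ itself and at least half of $Y_y$ are clean for $y$.

Conditioned on $y\in Z$, a given $y'$ fails to be clean with probability at most $1/4$. By Markov's inequality, more than half of $Y_y$ fail with probability at most $1/2$. A good $y$ therefore belongs to $X'$ with probability at least $1/(32c)$. Fix an outcome with $|X'|\ge|X|/(64Lc)$, and set

$$r'=\frac{mr}{2A_j}.$$

Then $|X'|r'\ge|X|r/(512kL^2A_j)$, as required.

*Step 3: the followers provide a shortcut.* Fix $y\in X'$ and write $u=u_y$. Let $Y'$ be the set of members of $Y_y$ that are clean for $y$. It contains $y$ and has size at least $m/2$. Let $H'$ be the union of their subpaths starting at $u$.

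These subpaths, with their original times and with blocker sets restricted to $H'$, form an $r$-separated family with source $u$. Indeed, a violating walk for a member could be appended to that member's path up to $u$, contradicting (1). All nodes of $H'$ lie in the tails, so each restricted blocker set has size at most $j$. The earliest starting time is $\tau_y(u)$.

By Theorem 4.2, this family has width at least $r'$. Hence there are $y'\in Y'$ and a path $Q$ in $H'$ from $u$ to $v_{y'}$ with

$$\tau_y(u)+|Q|+r'\le\theta_{y'}. \tag{2}$$

Now let $x\in X'\setminus\{y\}$. Since $x\in Z\setminus\{y\}$, cleanliness implies that $x\notin Y'$ and that $B_x$ avoids both $\Sigma_y$ and $H'$. Take any walk $W$ from $s$ to $z_y$ avoiding $B_x$. Extend it along $P_y$ to $u$ and then along $Q$. Applying (1) to $x$ and $y'$ gives

$$\tau_x(s)+|W|+\tau_y(u)-\tau_y(z_y)+|Q|\ge\theta_{y'}.$$

Together with (2), this yields $\tau_x(s)+|W|\ge\tau_y(z_y)+r'$, which is $r'$-separation. Finally, (2) gives $\tau_y(z_y)+r'\le\theta_{y'}$, so the span does not increase. ∎

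### 5.2 Counting Along a Path

Fix $h\le k$, and assume Theorem 4.2 for all smaller values. Put

$$G_j=\prod_{i=1}^{j}KA_{h-i}\qquad(0\le j\le h).$$

Then $G_0=1$ and $G_h=K^{1+2+\dots+2^{h-1}}=A_h$.

**Lemma 5.2.** *Let $0\le j\le h$, and let $X$ be $r$-separated with $|B_x|\le h$ for all $x$. Suppose a path $R$ of length zero starts at $s$ and contains at least one and at most $j$ nodes of every $B_x$. Then $|X|r\le(G_j-1)\operatorname{span}(X)$.*

*Proof.* We use induction on $j$, for all $X$, $r$ and $R$ simultaneously. For $j=0$ the family is empty.

Let $j\ge1$ and $\sigma=\operatorname{span}(X)$. Members with fewer than $j$ blockers on $R$ contribute at most $(G_{j-1}-1)\sigma$ to $|X|r$. Let $X_0$ be the set of remaining members, which we may assume is nonempty.

For $y\in X_0$, let $z_y$ be the last node of $P_y$ that lies on $R$. The tails avoid $R$, so each blocker set has at most $h-j$ nodes in their union. Lemma 5.1 gives an $r'$-separated family $X'$ with endpoints $z_y$, span at most $\sigma$, and

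$$|X_0|r\le\Lambda A_{h-j}|X'|r'. \tag{3}$$

Write $\theta'_y=\tau_y(z_y)+r'$. Order the nodes of $R$ from $s$ onward, and let $a_y$ and $b_y$ be the first and last nodes of $B_y$ on $R$. We split $X'$ into three types.

*Type 1: $z_y<a_y$.* Suppose $x\ne y$ have this type and $z_y\le z_x$. Then $x$ reaches $z_y$ along $R$ at no cost, so $\tau_x(z_x)\ge\tau_x(s)\ge\theta'_y$. The time intervals $[\tau_y(z_y),\theta'_y)$ are therefore disjoint. Each has length $r'$, so this type contributes at most $\sigma$ to $|X'|r'$.

*Type 2: $z_y>b_y$.* Suppose $x\ne y$ have this type and $z_x\le z_y$. Then $x$ can follow its own path to $z_x$ and continue along $R$ to $z_y$. Again $\tau_x(z_x)\ge\theta'_y$, and the contribution is at most $\sigma$.

*Type 3: $a_y<z_y<b_y$.* Consider the intervals $[a_y,z_y]$ of $R$. Choose a median $p$ of their left endpoints, and let the members whose intervals contain $p$ form a *group*. Recurse separately on the intervals entirely before $p$ and those entirely after it. The recursion has at most $L$ levels.

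Let $Y$ be a group with pivot $p$. The prefix of $R$ ending at $p$ contains $a_y$ but not $b_y$, for every $y\in Y$. The induction hypothesis, applied to this prefix, gives

$$|Y|r'\le(G_{j-1}-1)\operatorname{span}(Y).$$

Take two groups on the same level, with $y$ in the left one and $x$ in the right one. Then $z_y<a_x$, so $x$ reaches $z_y$ along $R$, and $\tau_x(s)\ge\theta'_y$. Thus every closing time in the left group is at most every starting time in the right group. The spans on one level consequently sum to at most $\sigma$, and Type 3 contributes at most $L(G_{j-1}-1)\sigma$.

In total, $|X'|r'\le(2+L(G_{j-1}-1))\sigma\le2LG_{j-1}\sigma$. By (3),

$$|X|r\le\big(G_{j-1}-1+2L\Lambda A_{h-j}G_{j-1}\big)\sigma\le(G_j-1)\sigma.\qquad∎$$

### 5.3 Completing the Induction

*Proof of Theorem 4.2.* Assume $X\neq\emptyset$. Delete the nodes unreachable from $s$, and let $d(z)=\operatorname{dist}_H(s,z)$. Add $d(z)-d(z')$ to the length of every edge $(z,z')$. Lengths remain nonnegative, and both sides of (1) decrease by $d(v_y)$. Separation and width are thus preserved. All distances from $s$ are now zero, so span equals width.

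Choose $y$ with the largest closing time, and a path $R$ of length zero from $s$ to $v_y$. Every $B_x$ with $x\ne y$ meets $R$, since otherwise

$$\tau_x(s)\ge\theta_y\ge\theta_x>\tau_x(s).$$

Lemma 5.2 with $j=h$, applied to $X\setminus\{y\}$, gives $(|X|-1)r\le(A_h-1)\operatorname{span}(X)$. Adding $r\le\operatorname{span}(X)$ proves the theorem. For $h=0$, this argument uses no induction hypothesis. ∎

## 6 Sparse Cores of Possible Worlds

**Theorem 6.1.** *Fix $k\ge1$. For every world with nonnegative integer delays and every integer $\lambda\ge0$, each inclusion-minimal $(k,\lambda)$-core has in-degree*

$$O_k\big((\lambda+1)\log^{3(2^k-1)}(\lambda+2)\big).$$

*Such a core can be found with $n^{k+O(1)}$ arithmetic operations. Taking $\lambda=T-1$ gives a $(k,T)$-exact subgraph with $O_k(nT\log^{3(2^k-1)}(T+1))$ edges.*

*Proof.* Let $H$ be a minimal core. The case $B=\emptyset$ shows that $t_H=t$. Fix a node $v$ with $N\ge1$ incoming edges, and let $e$ be one of them.

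Since $H-e$ is not a core, there are a set $B_e$ of at most $k$ blockers and a node $v'$ such that $t_H^{B_e}(v')\le t(v')+\lambda<\infty$ and every fastest path to $v'$ in $H-B_e$ uses $e$. Split one such path at $v$ into a prefix $P_e$ and a suffix $Q$. From $t(v')\le t(v)+|Q|$ we get

$$|P_e|\le t(v)+\lambda.$$

Every path to $v$ in $H-B_e$ with a different last edge has length at least $|P_e|+1$. Otherwise, by integrality, appending $Q$ would give a fastest walk to $v'$ avoiding $e$.

Now delete $v$, and redirect each incoming edge $e$ to a new node $v_e$. Give $P_e$ the starting time $-|P_e|$. The $N$ paths form a $1$-separated family in which every closing time is 1. Each $v_e$ is at distance at least $t(v)$ from $s$, so the width is at most

$$1-t(v)+\max_e|P_e|\le\lambda+1.$$

Theorem 4.2 yields

$$N\le(\lambda+1)\big(1536\,k\,(1+\log_2N)^3\big)^{2^k-1}.$$

The second factor is $O_k(\sqrt N)$, so $N=O_k((\lambda+1)^2)$. Substituting this into the logarithm proves the in-degree bound.

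To construct $H$, scan the edges once and delete an edge whenever a core remains. Each test takes $O(n^k)$ shortest-path computations. Any subgraph of $w$ containing a core is a core, so the result is minimal. ∎

**Remark.** The theorem also holds when edges may be blocked. Subdivide each edge before applying Theorem 4.2, whose bound does not depend on the number of nodes. This covers the setting of [4].

## 7 Linear Space for a Single Blocker

The function $\mathbb D_L$ depends only on the effects of single blockers. By Theorem 3.2, even their exact effects can require $\Omega(nT)$ bits. We show that one threshold per node costs much less.

Give each node an integer deadline $T_v$. Fix a shortest-path tree of the reachable nodes, rooted at $s$. Write $(u,v]$ for the tree path from an ancestor $u$ to $v$, excluding $u$. Define the half-integers

$$\lambda_v=T_v-t(v)-\tfrac12,\qquad d_u=\operatorname{depth}(u)-\tfrac12.$$

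A *detour* is a path $Q$ that starts at a proper ancestor $y$ of a node $j$, lands at $j$, and has no ancestor of $j$ as an inner node. Its *cost* is $t(y)+|Q|-t(j)$. The next lemma is a form of the usual decomposition of replacement paths (see, e.g., [13]).

**Lemma 7.1.** *Let $u\ne s$ be a proper ancestor of $v$. Then $t^{\{u\}}(v)<T_v$ if and only if some detour landing in $(u,v]$ has starting depth below $d_u$ and cost below $\lambda_v$.*

*Proof.* Such a detour, completed by tree paths, avoids $u$ and arrives at time $t(v)$ plus its cost.

Conversely, take a path to $v$ that avoids $u$ and arrives before $T_v$. Let $j$ be its first node in $(u,v]$, and let $y$ be the last earlier node that is a proper ancestor of $u$. The subpath $Q$ from $y$ to $j$ is a detour. The whole path has length at least $t(y)+|Q|+t(v)-t(j)$, so the cost of $Q$ is below $\lambda_v$. ∎

We use two published tools.

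- *Top trees* [1]. The edges of a rooted $n$-node tree admit a binary hierarchy of height $O(\log n)$, with single edges as leaves. Each member, called a *cluster*, is a connected subtree with at most two boundary nodes. A boundary node is the tree root or a node incident with an edge outside the cluster.
- *Rank and select* [11]. A string over a constant alphabet can be stored in linearly many bits so that counting a symbol in a prefix, and locating its $i$-th occurrence, take constant time.

**Theorem 7.2.** *For every world with nonnegative integer delays and all integer deadlines $T_v$, there is a structure of $O(n\log n)$ bits that decides whether $t^{\{u\}}(v)<T_v$ in $O(\log n)$ word operations. It can be built in polynomial time. The space bound is optimal, already for a common deadline $T\ge3$.*

*Proof.* Store the tree with preorder intervals for ancestor tests, and flag the nodes with $t(v)\ge T_v$. This answers all queries except those in which $u$ is a proper ancestor of $v$.

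*Two monotone functions.* For a downward tree path $\pi$, consider the detours landing in $\pi$. Let $\alpha_\pi(d)$ be the least cost among those with starting depth below $d$. Let $\beta_\pi(\lambda)$ be the least starting depth among those with cost below $\lambda$. An empty minimum is infinite. Both functions are nonincreasing, and concatenating paths corresponds to taking pointwise minima.

Identify each non-root node with its parent edge. The top node $p$ of a cluster $C$ is a boundary node. If there is a second boundary node $q$, the *spine* of $C$ is $(p,q]$. Otherwise the spine is empty. For $u$ on the spine and $v\in C$, put

$$a_C(u)=\alpha_{(u,q]}(d_u),\qquad b_C(v)=\beta_{(p,v]}(\lambda_v).$$

Associate two sorted lists with $C$. The list $\mathcal A_C$ contains these values $a_C(u)$ and $\lambda_v$, and $\mathcal B_C$ contains these values $b_C(v)$ and $d_u$.

*A query is two comparisons.* Consider the smallest cluster containing both $u$ and $v$. Its children are an upper cluster $C_1$, whose spine contains $u$, and a lower cluster $C_2\ni v$, attached at the end of that spine. By Lemma 7.1,

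$$t^{\{u\}}(v)\ge T_v\iff a_{C_1}(u)>\lambda_v\ \text{ and }\ b_{C_2}(v)>d_u. \tag{4}$$

Neither comparison can be a tie, since only $\lambda_v$ and $d_u$ are half-integers.

*Storing only the interleavings.* We store how the lists are merged and discard their values, as in Chazelle's range structures [7]. Let $C$ have children $C_1$ and $C_2$. If they share their top node, the surviving values are unchanged. Otherwise let $C_1$ be the upper child, and let $\pi_1,\pi_2$ be the two spines. The only changes are

$$b_C(v)=\min\{b_{C_2}(v),\ \beta_{\pi_1}(\lambda_v)\}\qquad(v\in C_2)$$

and, if the spine of $C$ is $\pi_1\cup\pi_2$,

$$a_C(u)=\min\{a_{C_1}(u),\ \alpha_{\pi_2}(d_u)\}\qquad(u\in\pi_1).$$

By monotonicity, the auxiliary values $\beta_{\pi_1}(\lambda_v)$ are sorted by reversing the order of the $\lambda_v$ in $\mathcal A_{C_2}$. The auxiliary values $\alpha_{\pi_2}(d_u)$ are sorted by decreasing depth. Hence each list of $C$ arises by merging at most three lists of known order and discarding some entries.

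For each merge, store the origin of every entry, whether it is kept, and whether it is of the form $\lambda_v$. This takes $O(|C|)$ bits. The hierarchy has height $O(\log n)$, so the concatenated strings take $O(n\log n)$ bits. The hierarchy and the offsets into the strings take $O(n)$ words.

*Answering a query.* Start at the leaves of $u$ and $v$, and follow the positions of their entries upward. The node $u$ remains on the spine as long as its cluster excludes $v$. At each merge, depth or rank identifies the relevant auxiliary entry, select gives positions in the merged list, and rank gives positions after discarding. A minimum is taken by choosing the earlier position. Each level costs constant time, and the final merged positions decide (4).

All required detour costs are obtained by polynomially many shortest-path computations.

*Optimality.* Give $s$ a set of $\lfloor n/2\rfloor$ children, and attach each remaining node to any one of them, with unit delays. The queries recover all these choices, which takes $\Omega(n\log n)$ bits. ∎

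**Corollary 7.3.** *With integer delays, a sampled world has an $O(n)$-word summary that covers all nodes and gives an unbiased estimate of $\mathbb D_L(B)$ for every blocker set $B$. Here a weight counts as one word.*

*Proof.* For each $v$ with $t(v)<T$, put $W_v=U(T-t(v))$ and draw $\gamma_v$ uniformly from $(0,W_v]$. Let $T_v$ be the least integer with $W_v-U(T-T_v)\ge\gamma_v$. Then $g(u,v)\ge\gamma_v$ exactly when $t^{\{u\}}(v)\ge T_v$. Store the weights and the structure of Theorem 7.2. Given the world, the quantity

$$\sum_{v:\,t(v)<T}W_v\cdot\mathbf 1\big[t^{\{u\}}(v)\ge T_v\text{ for some }u\in B\big]$$

has expectation $\sum_v\max_{u\in B}g(u,v)$. ∎

## 8 Conclusion

For integer delays and a fixed budget, the number of edges needed to preserve a TCIM world is nearly linear in the deadline. Deciding timely activation under one blocker takes asymptotically no more space than a dominator tree, whereas a second blocker forces linear dependence on $T$ in the range $4\le T\le n/2$. We leave open whether the logarithms in Theorem 6.1 can be removed, and whether cores of this size can be built in time whose exponent is independent of $k$.
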